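\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\natn}{\mathbb{N}_0}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Max-Consensus Over Fading Wireless Channels:
A Counterexample, and a Short Proof for a Corrected Switching Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Molinari, Agrawal, Sta\'nczak, and Raisch state that their switching
protocol reaches max-consensus in finite time on every strongly
connected network over a noiseless, synchronous fading channel. As
printed, this theorem is false. It fails on three agents for a bounded
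sequence of fading coefficients. Under independent Rayleigh or Rician
fading, it fails on a larger directed network with probability
arbitrarily close to one, for suitable initial states. We change only
the rule that decides who broadcasts at the switching iterations.
Finite-time max-consensus then has a two-paragraph proof, for every
strongly connected network and every initial state. It holds almost
surely for independent and identically distributed fading, and always
for coefficients bounded away from zero and infinity. A second
correction, with an equally short proof, works for every sequence of
positive coefficients.
\end{abstract}

\section{Introduction}
In a \textit{max-consensus} problem, each agent of a network starts
with a number, its \textit{information state}, and all agents must
learn the largest of these numbers. If an agent can read the states of
its neighbors one by one, repeatedly taking local maxima solves the
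problem~\cite{nejad}. If the neighbors broadcast together over a
fading wireless channel, fewer transmissions are spent, but the agent
obtains only an average of their states, with unknown weights.

Random broadcast strategies for max-consensus are analyzed
in~\cite{iutzeler}, and noisy dense networks are treated
in~\cite{agrawal}. For undirected networks without fading,
\cite{ideal} introduces broadcast authorizations: an agent whose state
has just increased keeps silent, and a stricter rule applies at
sparse switching iterations. Molinari, Agrawal, Sta\'nczak, and
Raisch~\cite{source} carry this protocol over to directed networks
with fading. Their main result, \cite[Theorem~2]{source}, asserts
finite-time max-consensus on every strongly connected network. It is
derived from seven propositions, two lemmas, three corollaries, and a
Lyapunov analysis. The only other argument we know,
\cite[Proposition~6]{ideal}, follows the same route.

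A proof of that theorem as printed cannot be given, because the
statement is false, both as a deterministic guarantee
(Example~\ref{ex:three}) and as an almost sure one under the fading
model of~\cite{source} (Theorem~\ref{th:counter}). What we prove is
its conclusion for a corrected switching rule. The class of networks,
the initial states, the state update, the switching times, and the
rule at all other iterations are unchanged. We give two corrections.
\begin{itemize}
\item[(i)] The first changes the time window that an agent inspects at
a switch. It succeeds almost surely under independent and identically
distributed (i.i.d.) fading, which includes the model
of~\cite{source}, and always for coefficients bounded away from zero
and infinity. The whole argument consists of the two paragraphs that
prove Theorems~\ref{th:asym} and~\ref{th:finite}.
\item[(ii)] The second lets agents act as relays at the switches. It
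succeeds for every sequence of positive coefficients, within $4n^2$
switches for $n$ agents (Theorem~\ref{th:relay}).
\end{itemize}
Neither proof uses a Lyapunov function or a result of~\cite{source}.
The longer proof of Theorem~\ref{th:counter} serves only to show that
a correction is needed.

Section~\ref{sec:system} fixes the model and recalls the original
protocol. Asymptotic convergence is treated in
Section~\ref{sec:asym}. Section~\ref{sec:finite} contains the
finite-time results and the random counterexample, and
Section~\ref{sec:concl} lists the cases left open.

\subsection{Notation}
We write $\natn=\{0,1,2,\dots\}$, and intervals of iterations are
intervals of integers. A directed graph $(\cN,\cA)$ has node set $\cN$
and arc set $\cA$, where $(j,i)$ is an arc from $j$ to $i$. It is
\textit{strongly connected} if each node can be reached from each
other node. In that case, every nonempty proper subset of $\cN$ has an
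arc leaving it. Expectation is denoted by $\E$. Statements and numbers
quoted from~\cite{source} refer to its arXiv version.

\section{System Description}
\label{sec:system}
\subsection{Consensus in Multi-agent Systems}
There are $n>1$ agents, the nodes of a strongly connected directed
graph $(\cN,\cA)$. Agent $i$ has the neighbors
$N_i:=\{j\mid (j,i)\in\cA\}$ and, at iteration $k\in\natn$, the state
$x_i(k)\geq0$. Let $x^*:=\max_i x_i(0)$. An agent with state $x^*$ is
\textbf{maximal}. Max-consensus is achieved \textit{asymptotically} if
$x_i(k)\to x^*$ for all $i$, and \textit{in finite time} if all agents
are maximal from some iteration on.

\subsection{Wireless Channel and Communication System}
As in~\cite{source}, communication is synchronous and noiseless, and
each arc $(j,i)$ has an unknown fading coefficient $\xi_{ij}(k)>0$.
Agent $j$ \textbf{broadcasts} at iteration $k$ if its authorization
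variable $y_j(k)$ is $1$, and is \textbf{silent} if it is $0$. An
agent \textbf{hears} those of its neighbors that broadcast. It
receives
\begin{equation}
\label{eq:u}
u_i(k)=\frac{\sum_{j\in N_i}y_j(k)\xi_{ij}(k)x_j(k)}
{\sum_{j\in N_i}y_j(k)\xi_{ij}(k)},
\end{equation}
with $u_i(k):=0$ if it hears nobody, and sets
\begin{equation}
\label{eq:x}
x_i(k+1)=\max(x_i(k),u_i(k)).
\end{equation}
We say that $i$ \textbf{rises} at $k$ if $x_i(k+1)>x_i(k)$. Whatever
the authorizations, the states are nondecreasing and never exceed
$x^*$. Each neighbor that is heard has, in~\eqref{eq:u}, a weight of
at least
\begin{equation}
\delta(k):=\min_{(j,i)\in\cA}
\frac{\xi_{ij}(k)}{\sum_{l\in N_i}\xi_{il}(k)}\in(0,1].
\end{equation}

\begin{assumption}[Wireless Channel]
\label{as:channel}
One of the following holds.
\begin{itemize}
\item[(a)] The arrays $(\xi_{ij}(k))_{(j,i)\in\cA}$, $k\in\natn$, are
i.i.d.
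\item[(b)] All coefficients lie in a fixed compact subset of
$(0,\infty)$.
\end{itemize}
\end{assumption}
Case (a) contains the Rayleigh and Rician models
of~\cite[Assumption~1]{source}. We use only one consequence:
\begin{equation}
\label{eq:delta}
\delta(k)\not\to0\ \text{ along any fixed infinite set of iterations.}
\end{equation}
This is clear in case (b). In case (a) it holds almost surely for each
such set, because for small $\epsilon>0$ the independent events
$\{\delta(k)>\epsilon\}$ have a common positive probability.

\subsection{Max-Consensus: The Original Protocol}
Call the iterations in $\cK:=\{2^p+1\mid p\geq2\}=\{5,9,17,\dots\}$
\textbf{switches}, and all others \textbf{ordinary}. With its counter
$T_i$ written out, the protocol~\cite[Eq.~(50)]{source} consists
of~\eqref{eq:x}, the initialization $y_i(0)=1$, the rule
\begin{equation}
\label{eq:ordinary}
y_i(k)=1\iff i\text{ did not rise at }k-1
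\end{equation}
at ordinary iterations $k\geq1$, and the switching rule
\begin{equation}
\label{eq:switch}
y_i(2^p+1)=\prod_{t=2^{p-1}}^{2^p}y_i(t),\qquad p\geq2.
\end{equation}
We call this the \textit{original protocol}.

\section{Asymptotic Max-Consensus Protocol}
\label{sec:asym}
\subsection{Max-Consensus Protocol Design}
In the original protocol, an agent that keeps rising is never heard
again. This can cut the network.

\begin{example}
\label{ex:three}
Let $N_1=N_3=\{2\}$ and $N_2=\{1,3\}$, with initial states $1,0,0$.
Take $\xi_{21}(k)=\alpha_k$ and $\xi_{23}(k)=1-\alpha_k$, where
$\alpha_k\in[1/3,1/2]$ is strictly increasing, and let the other
coefficients be $1$. At iteration $0$, agent $3$ hears the state $0$.
By induction, for all $k\in\natn$,
\begin{gather*}
x_3(k)=0,\qquad y_1(k)=y_3(k)=1,\\
x_2(k+1)=\alpha_k,\qquad y_2(k+1)=0.
\end{gather*}
Indeed, agent $2$ receives $\alpha_k$ and rises at every iteration. It
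is therefore silenced by both \eqref{eq:ordinary}
and~\eqref{eq:switch}, so agent $3$ never rises. Max-consensus is not
achieved, even asymptotically.
\end{example}

The same trajectory occurs if there are no switches. Hence neither
Theorem~1 nor Theorem~2 of~\cite{source} holds for all fading
sequences. The Lyapunov function used there decreases strictly along
this trajectory, but not to zero.

The remedy is to let everybody broadcast from time to time. Fix an
infinite set $\cK_*\subset\cK$ and put
\begin{equation}
\label{eq:all}
y_i(k)=1\qquad\text{for all }i\in\cN,\ k\in\cK_*.
\end{equation}

\subsection{Asymptotic Convergence of the System}
The next proof applies the minimal-agent argument
of~\cite[Proposition~4]{source} to the limits of the states, instead
of to an equilibrium.

\begin{theorem}
\label{th:asym}
Let the network be strongly connected, and let the agents
use~\eqref{eq:x} and~\eqref{eq:all}, with arbitrary authorizations
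outside $\cK_*$. For every initial state, max-consensus is achieved
asymptotically: almost surely under Assumption~\ref{as:channel}(a),
and always under Assumption~\ref{as:channel}(b).
\end{theorem}
\begin{proof}
Each state is monotone and bounded, so it has a limit $\ell_i$. Let
$\ell:=\min_i\ell_i$ and $\mu(k):=\min_i x_i(k)$, so that
$\mu(k)\to\ell$. Suppose that $\ell<x^*$. Some agent has the limit
$x^*$, so there is an arc $(j,i)$ with $\ell_j>\ell_i=\ell$. For
$k\in\cK_*$, agent $i$ hears $j$, and hence
\[
x_i(k+1)-\mu(k)\geq\delta(k)\bigl(x_j(k)-\mu(k)\bigr).
\]
The left side tends to $0$, and the last factor tends to
$\ell_j-\ell>0$. Thus $\delta(k)\to0$ along $\cK_*$,
contradicting~\eqref{eq:delta}.
\end{proof}

\section{Finite-time Max-Consensus Protocol}
\label{sec:finite}
\subsection{Key idea}
We use the idea of~\cite[Section~IV-A]{source} and~\cite{ideal}. An
agent that is not maximal at iteration $s$ must rise at some later
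time. If we wait long enough and then silence all agents that have
risen since $s$, only maximal agents are heard.

Rule~\eqref{eq:switch} departs from this idea in two ways. First, the
necessary waiting time depends on $s$, while the start of the window
in~\eqref{eq:switch} moves at every switch. Second, each window after
the first contains the previous switch, so that, by induction,
\begin{equation}
\label{eq:carry}
y_i(2^p+1)=\prod_{t=2}^{2^p}y_i(t).
\end{equation}
An agent that is silent at some $t\geq2$ is therefore silent at all
later switches, \textit{even after it has become maximal}. The proof
of~\cite[Lemma~2]{source} needs such agents to broadcast. Both
difficulties disappear if agents compare states directly and return to
each starting point $s$ infinitely often.

\subsection{Protocol Design}
Fix pairwise disjoint infinite sets
$\cK_*,\cK_0,\cK_1,\ldots\subset\cK$ with $\min\cK_s\geq s$. For
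instance, put $2^p+1$ in $\cK_*$ if $p$ is odd, and in $\cK_s$ if $p$
is an odd multiple of $2^{s+1}$. The agents use~\eqref{eq:all} on
$\cK_*$ and, for $k\in\cK_s$,
\begin{equation}
\label{eq:window}
y_i(k)=1\iff x_i(k)=x_i(s).
\end{equation}
To evaluate this rule, an agent only has to store the time of its last
rise. The union of the sets may be chosen as sparse as one likes, and
the original rules may be kept at all other iterations.

\begin{theorem}
\label{th:finite}
Let the network be strongly connected, and let the agents
use~\eqref{eq:x}, \eqref{eq:all}, and~\eqref{eq:window}, with
arbitrary authorizations at the remaining iterations. For every
initial state, max-consensus is achieved in finite time: almost surely
under Assumption~\ref{as:channel}(a), and always under
Assumption~\ref{as:channel}(b).
\end{theorem}
\begin{proof}
Fix a trajectory on which the conclusion of Theorem~\ref{th:asym}
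holds. Let $\cM\neq\emptyset$ be the set of agents that are ever
maximal, and let $s$ be an iteration at which all of them are. Every
$j\notin\cM$ has $x_j(s)<x^*=\lim_k x_j(k)$, so $x_j(k)>x_j(s)$ for
all large $k$. At a large $k\in\cK_s$, therefore, exactly the agents
in $\cM$ broadcast. Each agent with a neighbor in $\cM$ then receives
$x^*$, and so belongs to $\cM$. Thus no arc leaves $\cM$, and
$\cM=\cN$.
\end{proof}

\subsection{Arbitrary Positive Coefficients}
Another switching rule makes Assumption~\ref{as:channel} unnecessary.
It combines flooding with the elimination of candidates, as is done for
leader election in beeping networks~\cite{ghaffari,czumaj}.

Let the switches be any fixed positive integers $t_1<t_2<\cdots$, for
example the elements of $\cK$. Call an agent \textbf{unbeaten} as long
as it has never risen. Put $y_i(t_p)=1$ if and only if
\begin{equation}
\label{eq:relay}
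\begin{gathered}
i\text{ is unbeaten, i.e., }x_i(t_p)=x_i(0),\ \text{ or}\\
p\text{ is not a square and $i$ heard somebody at }t_{p-1}.
\end{gathered}
\end{equation}
An agent knows whether it has heard somebody, since the communication
system of~\cite{source} delivers the denominator of~\eqref{eq:u} as a
separate signal.

\begin{theorem}
\label{th:relay}
Let the network be strongly connected, and let the agents
use~\eqref{eq:x} and~\eqref{eq:relay}, with arbitrary authorizations
at the remaining iterations. For every initial state and every
sequence of positive fading coefficients, all agents are maximal at
iteration $t_{4n^2}$.
\end{theorem}
\begin{proof}
Let phase $r$ consist of the $2r+1$ switches $t_p$ with
$r^2\leq p<(r+1)^2$. Fix $r\geq n$, and let $\lambda$ be the least
state of an agent that is unbeaten at the start of phase $r$. By
induction on $p$, all states broadcast at the switches of this phase
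are at least $\lambda$.

Take a path $i_0,i_1,\dots,i_d$, with $d<n$, from an initially maximal
agent to any given agent. Agent $i_0$ is always unbeaten. By induction
on $l\geq1$, agent $i_l$ hears $i_{l-1}$ at the $l$th switch of the
phase and broadcasts at the next one. Its state is then at least
$\lambda$. If $\lambda<x^*$, its state exceeds $\lambda$, because
$i_{l-1}$ contributes a state above $\lambda$ with positive weight.

So a phase with $\lambda=x^*$ ends in max-consensus, and a phase with
$\lambda<x^*$ makes an unbeaten agent rise. The latter can happen at
most $n-1$ times. Hence one of the phases $n,\dots,2n-1$ ends in
max-consensus.
\end{proof}

With $t_p=p$, the bound is $4n^2$ iterations. The agents need not know
$n$.

\subsection{Comparison with the original protocol}
Example~\ref{ex:three} uses a specially chosen fading sequence. We now
show that random fading does not rescue the original protocol.

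\begin{theorem}
\label{th:counter}
Let all $\xi_{ij}(k)$ be independent copies of a positive random
variable $\xi$ with $\E|\log\xi|<\infty$, for example a Rayleigh, a
Rician, or a constant one. There is a strongly connected directed
network with the following property. For every $\epsilon>0$, there is
an initial state in $[0,1]^n$ from which the original protocol fails
to achieve finite-time max-consensus with probability at least
$1-\epsilon$.
\end{theorem}

In the construction, two agents $a,c$ approach $x^*$ much faster than
a chain of agents $b_0,\dots,b_q$. The chain keeps $a$ from hearing
only maximal agents. In turn, $a$ is silent often enough to keep the
chain from catching up.

\begin{proof}
Let $q=400$, and let $R$ be a large integer, chosen in Step~5. The
agents are $o,m_1,\dots,m_R,a,c,b_0,\dots,b_q$, with
\begin{align*}
N_o&=\{b_q\}, & N_{m_r}&=\{o,b_1\},\\
N_a&=\{m_1,\dots,m_R,c,b_1\}, & N_c&=\{a,b_1\},\\
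N_{b_0}&=\{a,b_1,\dots,b_q\}, & N_{b_r}&=\{b_{r-1}\}\ \ (r\geq1).
\end{align*}
This network is strongly connected. For $\eta\in(0,1)$, let
$x_o(0)=1$, $x_c(0)=1-\eta$, $x_{b_0}(0)=1/2$, and let all other
initial states be $0$. Write $e_i:=1-x_i$.

At iteration $0$, exactly $a$, $b_1$, and the $m_r$ rise. At iteration
$1$, each $m_r$ hears only $o$ and rises to $1$, agent $a$ hears only
$c$ and rises to $1-\eta$, and nobody else rises. Thus
$e_a(2)=e_c(2)=\eta$ and $e_{b_0}(2)=1/2$. By~\eqref{eq:carry}, $a$
and all $m_r$ are silent at every switch.

For $r\geq1$, agent $b_r$ rises only by copying $b_{r-1}$. Hence
$x_{b_0}\geq\dots\geq x_{b_q}$ at all times, and $b_0$ rises only when
it hears $a$. Moreover,
\begin{equation}
\label{eq:twice}
b_1\text{ cannot rise at both $k-1$ and $k$ if $k$ is ordinary.}
\end{equation}
Indeed, $b_0$ would have to rise at $k-1$ and broadcast at $k$. Call
$k\geq2$ an \textbf{opening} if it is ordinary and $b_1$ rose at
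$k-1$. Iteration $2$ is not an opening, and by~\eqref{eq:twice} no two
openings are adjacent.

We will show that, with high probability,
\begin{equation}
\label{eq:H}
e_c(k)<\delta(k)\,e_{b_0}(k)
\end{equation}
for all $k\geq2$. Fix $K\geq2$ and assume~\eqref{eq:H} for
$2\leq k<K$. Steps 1--4 concern iterations before $K$.

\smallskip\noindent\textit{Step 1: From iteration $2$ on,
$0<e_a\leq e_c$, and $a,c$ rise only at openings. At an opening $k$,}
\begin{equation}
\label{eq:open}
\begin{aligned}
e_c(k+1)&=e_a(k),\\
e_a(k+1)&=\min\bigl(e_a(k),\,w(k)e_c(k)\bigr),
\end{aligned}
\end{equation}
\textit{where $w:=\xi_{ac}/(\xi_{ac}+\sum_r\xi_{am_r})\in(0,1)$.}

We use induction on $k$. If $b_1$ broadcasts at $k$, then $1-u_a(k)$
and $1-u_c(k)$ are at least $\delta(k)e_{b_0}(k)$, so by~\eqref{eq:H}
neither agent rises. If $b_1$ is silent and $k$ is a switch, then $a$
hears at most $c$, and $c$ hears nobody, so again neither rises.
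Otherwise $k$ is an opening. Then $k-1\geq2$ is not one, so $a$, $c$,
and all $m_r$ broadcast at $k$. This gives~\eqref{eq:open}, which
preserves $0<e_a\leq e_c$.

In particular, $a$ rises at one or both of any two successive
openings: if it does not rise at the first, then $e_a=e_c$ at the
second.

\smallskip\noindent\textit{Step 2: In at most seven consecutive
ordinary iterations, $b_1$ rises at most three times.}

Otherwise, by~\eqref{eq:twice}, it rises at $t,t+2,t+4,t+6$, where
$[t,t+6]$ contains no switch and hence $t>9$. Then $t+1$ and $t+3$ are
successive openings. So $a$ rises at one of them, and is silent at
$t+2$ or at $t+4$. On the other hand, $b_0$ broadcasts three different
states at $t+2$, $t+4$, and $t+6$. By~\eqref{eq:ordinary}, it rises at
$t+2$ and at $t+4$. Thus it hears $a$ at both, a contradiction.

\smallskip\noindent\textit{Step 3: The agents $b_1,\dots,b_q$ never
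all rise at the same iteration.}

Suppose that they all rise at $k$. Their new states are positive and
distinct, since $x_{b_{r+1}}(k+1)=x_{b_r}(k)<x_{b_r}(k+1)$. Let $v$ be
the smallest one, and let $\tau_r$ be the iteration at which $b_r$
rose to $v$, so that $\tau_1<\dots<\tau_q=k$. All $q$ states have
passed through $b_1$. Hence $b_1$ rises at least $q$ times in
$J:=[\tau_1,k]$.

Strictly between $\tau_r$ and $\tau_{r+1}$, agent $b_r$ has the state
$v$, and it is silent, as $b_{r+1}$ would otherwise copy $v$ earlier.
By~\eqref{eq:ordinary}, all these iterations except possibly the first
are switches. So $J$ contains fewer than $2q$ ordinary iterations.
Switches are never adjacent, so $|J|<3q=1200$. Ten switches span at
least $2^{11}-4$ iterations, so $J$ contains at most $9$. They cut $J$
into at most $10$ runs of ordinary iterations. By Step~2, a run of
length $l$ contains at most $3l/7+3$ rises of $b_1$. Therefore
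\[
400=q\leq\tfrac37\cdot800+3\cdot10+9<400,
\]
a contradiction.

Consequently, whenever $b_0$ hears $a$, which happens only at ordinary
iterations, it also hears some $b_r$. Put
$\rho:=\min_j\xi_{b_0j}/\sum_j\xi_{b_0j}$, where $j$ ranges over
$N_{b_0}$. Then $e_{b_0}(k+1)\geq\rho(k)e_{b_0}(k)$, and so
\begin{equation}
\label{eq:slow}
e_{b_0}(K)\geq\frac12\prod_{k<K}\rho(k).
\end{equation}

\smallskip\noindent\textit{Step 4: Openings are frequent.}

Put $\theta:=\xi_{b_0a}/\sum_j\xi_{b_0j}$, and cut $\natn$ into blocks
of length $L:=2q+4$. Call a block $[t-2q,t+3]$ \textit{good} if it
contains no switch and $\theta(t+1)\leq\theta(t)$. The first block is
not good. We claim that each good block in $[0,K-1]$ contains an
opening.

Suppose that one does not. Then $b_1$ broadcasts a fixed state $v$
throughout the block. By induction on $r$, agent $b_r$ broadcasts $v$
from $t-2q+2(r-1)$ to the end of the block. By Step~1, $a$ broadcasts
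the same state $x_a$ at $t$ and $t+1$, and $x_a>v$ by~\eqref{eq:H}.
Hence
\[
u_{b_0}(k)=v+\theta(k)(x_a-v),\qquad k=t,\,t+1.
\]
So $x_{b_0}(t+1)>v$, and $b_0$ does not rise at $t+1$. Then $b_1$
rises at $t+2$, and $t+3$ is an opening after all.

Let $g(K)$ be the number of good blocks in $[0,K-1]$. For successive
openings $k<k'$, Step~1 gives $e_c(k'+1)\leq w(k)e_c(k)$. There are at
least $\lfloor g(K)/2\rfloor$ disjoint such pairs. With
$W:=\max(1,Rw)$, we obtain
\begin{equation}
\label{eq:fast}
e_c(K)\leq\eta\,R^{-\lfloor g(K)/2\rfloor}\prod_{k<K}W(k).
\end{equation}

\smallskip\noindent\textit{Step 5: Closing the induction.}

By \eqref{eq:slow} and~\eqref{eq:fast}, inequality~\eqref{eq:H} holds
at $K$ if $\eta Z_K<1$, where
\[
Z_K:=\frac{2R^{-\lfloor g(K)/2\rfloor}}{\delta(K)}
\prod_{k<K}\frac{W(k)}{\rho(k)}.
\]
This quantity depends on the fading coefficients, but not on the
states or on $\eta$.

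The variables $\log\rho$ and $\log\delta$ are integrable, and the law
of $\rho$ does not depend on $R$. By concavity of the logarithm,
$\log(Rw)\leq\log\xi_{ac}-\frac1R\sum_r\log\xi_{am_r}$, so
$\E\log W\leq2\E|\log\xi|$. The events $\theta(t+1)\leq\theta(t)$ of
different blocks are independent and have a common probability of at
least $1/2$. Only $O(\log K)$ blocks before $K$ contain a switch. The
strong law of large numbers now gives, almost surely,
$\liminf_K g(K)/K\geq1/(2L)$ and $K^{-1}\log\delta(K)\to0$, and then
\[
\limsup_{K\to\infty}\frac{\log Z_K}{K}
\leq-\frac{\log R}{4L}+2\E|\log\xi|-\E\log\rho.
\]
Choose $R$ so that the right side is negative. Then $Z:=\sup_K Z_K$ is
almost surely finite. For small $\eta$, the event $\{\eta Z<1\}$ has
probability at least $1-\epsilon$. On this event, \eqref{eq:H} holds
for all $k\geq2$ by induction. By Step~1, agent $a$ never becomes
maximal.
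\end{proof}

\section{Conclusion}
\label{sec:concl}
The finite-time theorem of~\cite{source} does not hold for the
protocol printed there. After a change to the switching rule alone,
its conclusion has a short proof on all strongly connected networks.
Rules \eqref{eq:all} and~\eqref{eq:window} give it almost surely under
i.i.d.\ fading, and always for coefficients bounded away from zero and
infinity. Rule~\eqref{eq:relay} gives it for all positive
coefficients.

The proof of Theorem~\ref{th:counter} uses one-way links and
identity~\eqref{eq:carry}. Under Rayleigh or Rician fading, we have
not decided whether the original protocol succeeds almost surely when
all links are bidirectional, or when the factor belonging to the
previous switch is removed from~\eqref{eq:switch}.
Example~\ref{ex:three} rules out a deterministic guarantee in both
cases.

\end{document}
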